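# Incremental Optimization Transfer With Precomputed Curvatures: Counterexamples and Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahn, Fessler, Blatt, and Hero asked whether their fastest transmission reconstruction algorithm, TRIOT with precomputed curvatures (TRIOT-PC), converges. We show that in general it does not. For every number of subsets, there is a strictly concave problem with noiseless data and identical subsets on which the solution is not even a limit point of the iterates. We then determine, within a constant factor, how much the curvatures must be enlarged in the worst case. The answer depends on an index $\varrho$ that measures the variation of ray lengths. Without background or penalty, multiplying the curvatures by $16\varrho$ gives global convergence, in the sense that all limit points are stationary, for all data, subsets, and starting images. No factor below $1.76\varrho$ does. The factor $50\varrho$ suffices for nonconcave problems with background counts and a smooth convex penalty of bounded slope, provided that the penalty curvature is also fixed in advance. For a circular field of view with an eight-pixel margin, $\varrho<5/3$ for all data. By comparison, the convergent curvatures of Ahn *et al.* exceed the precomputed ones by factors that grow exponentially with the attenuation.

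**Index Terms**

Transmission tomography, incremental optimization transfer, precomputed curvature, penalized-likelihood estimation, global convergence

## I. Introduction

The transmission incremental optimization transfer (TRIOT) algorithm of Ahn *et al.* [1] extends the incremental EM method [2] to separable paraboloidal surrogates (SPS) [3], [4]. It stores one quadratic surrogate for each subset of the data. Each subiteration refreshes one surrogate and maximizes their sum.

The convergence proof in [1] requires each surrogate to lie below its subobjective on the whole feasible set. The maximum curvature (MC) and the optimum curvature (OC) meet this requirement at a high price. For a noiseless, background-free ray with a large line integral $L$, they exceed the true curvature at the solution by factors of $e^L$ and about $2e^L/L^2$. The precomputed curvature (PC) [3]–[5] removes this excess but does not give a minorizing surrogate. TRIOT-PC was the fastest version of TRIOT in the experiments of [1], and its convergence was left open [1, Sec. III-D].

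The same incremental scheme has since been studied under the names MISO [6], Finito [7], and DIAG [8]. Latafat *et al.* [9] treat nonconvex problems, cyclic orders, and Bregman surrogates. The stepsize conditions in these works use smoothness constants that are valid on the whole domain. For quadratic surrogates of the transmission likelihood, such constants scale with the blank scan counts, as MC does. Exponential surrogates [10] can avoid that scaling, but they define a different algorithm. We know of no earlier global convergence theorem for TRIOT whose curvatures stay within a factor of PC that is independent of the attenuation.

This paper answers the question of [1] negatively and measures how far TRIOT-PC is from being convergent.

- TRIOT-PC can fail with noiseless data, identical subsets, and the ordered subsets (OS) initialization of [1] started from the zero image (Theorem 3).
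- With a fixed penalty curvature, scaling PC by $50\varrho$ makes every limit point stationary, and $16\varrho$ suffices without background (Theorem 1 and Corollary 1). The penalty must be smooth and convex with bounded slope. The index $\varrho$ is at most the ratio of the longest ray to the shortest.
- A factor that works for every number of subsets must be at least $1.76\varrho$, even without background or penalty (Theorem 4).
- Without background or penalty, the subset-independent form of PC needs no scaling if $\varrho<1+\log 2$ and the subsets remain sufficiently balanced (Theorem 2).

The positive results rest on an asymmetry of the transmission likelihood. A ray can raise pixel values very quickly, but its precomputed curvature limits how quickly it can lower them. A large Hessian therefore produces a large upward step, which in turn reduces the Hessian exponentially. We make this precise with the Schur test, using a test vector built from the algorithm's own past gradients.

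Section II states the convergence theorems for general fixed curvatures, and Section III applies them to PC. Section IV presents the counterexamples, and Section V concludes. The main proofs are in the appendices.

## II. Incremental Optimization Transfer With Fixed Curvatures

### A. Problem

Let $A=\{a_{ij}\}$ be a nonzero $N\times p$ system matrix with nonnegative entries. Ray $i$ has measurement $y_i\ge0$, blank scan count $b_i>0$, and mean background $r_i\ge0$. Its log-likelihood is
$$h_i(l)=y_i\log(b_ie^{-l}+r_i)-(b_ie^{-l}+r_i).$$
Given a partition $S_1,\dots,S_M$ of the rays, we maximize $\Phi=\sum_m\Phi_m$ over $x\ge0$, where
$$\Phi_m(x)=\sum_{i\in S_m}h_i([Ax]_i)-\frac{\beta}{M}R(x),\qquad R(x)=\frac12\sum_{j,k}w_{jk}\psi(x_j-x_k).$$
Here $\beta\ge0$ and $w_{jk}=w_{kj}\ge0$, and we put $w_j=\sum_kw_{jk}$. Throughout, $\psi$ is even and twice continuously differentiable, with
$$0\le\ddot\psi\le1,\qquad |\dot\psi|\le\delta. \tag{1}$$
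This covers the edge-preserving potential used in [1], but not a quadratic potential.

The formulation in [1] also has an upper bound $U$ on the pixel values, which is meant to be inactive. We take $U=\infty$. Our positive results therefore apply to runs that do not reach $U$. Our counterexamples are bounded, so they hold for every sufficiently large $U$.

### B. Algorithm

Let $D_m=\operatorname{diag}_j\{d_{mj}\}$ be fixed matrices with $d_{mj}>0$, and let $D=\sum_mD_m=\operatorname{diag}_j\{d_j\}$. Write $\|z\|_D^2=z'Dz$. The surrogates are
$$\phi_m(x;z)=\Phi_m(z)+\nabla\Phi_m(z)'(x-z)-\tfrac12\|x-z\|_{D_m}^2 .$$
We index subiterations by $t$ and read subset indices modulo $M$. Starting from arbitrary images $x_1,\dots,x_M\ge0$, TRIOT computes
$$x_t=\Big[D^{-1}\sum_{k=1}^M\big(D_{t-k}x_{t-k}+\nabla\Phi_{t-k}(x_{t-k})\big)\Big]_+,\qquad t>M. \tag{2}$$
This image maximizes the augmented objective $F_t(x)=\sum_{k=1}^M\phi_{t-k}(x;x_{t-k})$ over $x\ge0$. Vector inequalities and $[\cdot]_+$ are componentwise.

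### C. Convergence Properties

We say that a run has *Property (C)* if the following hold.

1. $\sum_t\|x_{t+1}-x_t\|^2<\infty$, and every limit point of $\{x_t\}$ is a stationary point of the constrained problem.
2. If $\Phi$ has bounded superlevel sets in $\{x\ge0\}$ and isolated stationary points, then $x_t$ converges to one of those points.

This is the type of global convergence proved for MC and OC in [1].

The precomputed curvature of ray $i$ is $c_i=(y_i-r_i)^2/y_i$ if $y_i>r_i$, and $c_i=0$ otherwise. Define
$$v_j=\frac{\sum_ia_{ij}c_i+\beta\delta w_j}{d_j},\qquad 
\tau=\max\Big\{\max_i[Av]_i,\ \max_j\frac{2\beta w_j}{d_j}\Big\}. \tag{3}$$
The gradient terms in (2) can lower pixel $j$ by at most $v_j$ (see Lemma 2), so they can lower a line integral by at most $\tau$. The number $\tau$ does not involve the blank scan counts.

*Theorem 1:* Suppose that $\tau\le1/50$, or that $\tau\le1/16$ and all $r_i=0$. Then every run of (2) has Property (C), for every $M$ and every partition.

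Balanced subsets allow a larger $\tau$. Let $P_m(x)$ be the backprojection of the mean counts of subset $m$, with entries $P_{mj}(x)=\sum_{i\in S_m}a_{ij}b_ie^{-[Ax]_i}$.

*Theorem 2:* Suppose that $\beta=0$, all $r_i=0$, and $D_m=D/M$. Suppose that a run satisfies $P_l(x_t)\le\nu P_m(x_t)$ for all $l,m$ and all large $t$, where $\nu e^{\tau-1}<2$. Then that run has Property (C).

The balance hypothesis holds automatically with $\nu=1$ when $M=1$. It also does so when the subsets are repeated scans with the same rays and blank scan counts, whatever their measurements.

## III. Application to Precomputed Curvatures

### A. Scaled TRIOT-PC

Let $a_i=\sum_ja_{ij}$ be the length of ray $i$, and let $a_{\max}=\max_ia_i$. For a scale factor $\gamma>0$ and a small floor $\epsilon_0>0$, set
$$d_{mj}=\gamma\max\Big\{\sum_{i\in S_m}a_{ij}a_ic_i+\frac{\beta}{M}(2+\delta a_{\max})w_j,\ \epsilon_0\Big\}. \tag{4}$$
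We call this the *subset-dependent* form. The *subset-independent* form replaces $\sum_{i\in S_m}$ by $M^{-1}\sum_{i=1}^N$.

For $\gamma=1$ and $\beta=0$, these are the two ways of using PC given by [1, eqs. (18), (23), (24)]. For $\beta>0$, (4) uses a constant in place of the iterate-dependent penalty curvature of [1].

Define the weighted mean length of the rays through pixel $j$, and the *ray-length index*, by
$$\ell_j=\frac{\sum_ia_{ij}c_ia_i}{\sum_ia_{ij}c_i},\qquad \varrho=\max_i\sum_j\frac{a_{ij}}{\ell_j}.$$
We set $\ell_j=a_{\max}$ if its denominator vanishes. Then $1\le\varrho\le a_{\max}/a_{\min}$, where $a_{\min}$ is the least positive ray length.

*Corollary 1:* For either form of (4), every run has Property (C) if $\gamma\ge50\varrho$. If all $r_i=0$, then $\gamma\ge16\varrho$ suffices.

*Proof:* Since $\ell_j\le a_{\max}$, we have $d_j\ge\gamma\ell_j(\sum_ia_{ij}c_i+\beta\delta w_j)$, so $v_j\le1/(\gamma\ell_j)$. Also $2\beta w_j/d_j\le1/\gamma$. Thus $\tau\le\varrho/\gamma$, and Theorem 1 applies. ∎

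### B. Circular Field of View

In a circular field of view, short rays are confined to the edge. This bounds $\varrho$ even when $a_{\max}/a_{\min}$ is large.

*Proposition 1:* Suppose that the pixels partition the unit disk or ball and have diameter at most $\Delta$. Suppose that each ray is a line at distance at most $1-8\Delta$ from the center, and that $a_{ij}$ is its length inside pixel $j$. Then, for all data,
$$\varrho\le\frac{\pi}{2}\sqrt{9/8}<\frac53.$$

*Proof:* Let $z$ be a point of pixel $j$. A ray meeting that pixel lies at some distance $s\le|z|+\Delta$ from the center. Since $8\Delta\le1-s$,
$$1-|z|^2\le1-s^2+2s\Delta\le\tfrac98(1-s^2).$$
The length of this ray is $2\sqrt{1-s^2}$. Hence $\ell_j\ge2\sqrt{8/9}\sqrt{1-|z|^2}$ for every pixel that is met by a ray. The result follows from the classical fact that $(1-|z|^2)^{-1/2}$ integrates to $\pi$ along every chord. ∎

In this geometry, $\gamma=84$ works for all data, views, and subsets, and $\gamma=27$ works without background.

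Since $e^{2/3}<2$, Theorem 2 also applies with $\gamma=1$ and $M=1$. Thus, without background or penalty, ordinary SPS with unscaled precomputed curvatures has Property (C) in this geometry for all data.

### C. One-Parameter Example

Consider one pixel, identical rays, and subsets of equal size. Let the data be noiseless with line integral $L>0$, with no background or penalty. Let $g$ be the ratio of the true curvature at the solution to the curvature used.

The linearized TRIOT error satisfies $e_t=(1-g)M^{-1}\sum_{k=1}^Me_{t-k}$. Its dominant characteristic root $z\in(0,1)$ solves $z^M=(1-g)M^{-1}\sum_{k=0}^{M-1}z^k$. The mean on the right lies in $[z^{M/2},1]$. The convergence factor per iteration, $z^M$, therefore lies in $[(1-g)^2,\,1-g]$.

The three provably convergent choices give
$$g_{\rm MC}=e^{-L},\qquad g_{\rm OC}=\frac{L^2}{2(e^L-1-L)},\qquad g_{\rm scaled\ PC}=\frac1{16}.$$
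At $L=10$, the values of $1/g$ are about $22000$, $440$, and $16$. The gain is exponential in $L$, although OC remains faster at small attenuation.

## IV. Counterexamples

In this section $\beta=0$, all $r_i=0$, and the floor in (4) is small enough to be inactive.

### A. Failure With Noiseless Data

For noiseless data, each $c_i$ equals the true curvature of its ray at the solution. The next example also has perfectly balanced subsets, so the two forms of (4) coincide. As in [1, Table II], TRIOT is initialized by OS-SPS.

*Theorem 3:* For every $M\ge1$, there is a strictly concave two-pixel problem with noiseless data, $M$ identical subsets, and a positive maximizer $x^*$ that has the following property. Start from the zero image, run any positive number of OS-SPS iterations, and switch to TRIOT-PC with $\gamma=1$. Then the subiterates are bounded and do not converge, and $x^*$ is not one of their limit points.

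In the construction, short rays repeatedly drive a pixel to zero, and a long ray then sends it far above its correct value.

### B. Lower Bound on the Scale Factor

Define
$$\tau_M=\tfrac12\Big[(1+2/M)+(1+2/M)^{1-M}\Big].$$
The first four values are $2$, $5/4$, $76/75$, and $97/108$, and the limit is $(1+e^{-2})/2$. For $M\ge4$, Bernoulli's inequality gives $\tau_M\le(3/2+2/5)/2<1$.

*Theorem 4:* Let $M\ge1$, $\varrho\ge1$, and $0<\gamma<\varrho/\tau_M$. There is a strictly concave one-pixel problem with index $\varrho$ on which (2), with either form of (4) and suitable initial images, has a nonconstant periodic run. For $\varrho=1$ and the subset-independent form, the data can be chosen noiseless.

With four or more subsets, unscaled TRIOT-PC can therefore cycle even when all rays have the same length.

Let $\gamma^*(\varrho)$ be the infimum of the factors above which Property (C) holds for all unpenalized, background-free problems of index $\varrho$, all partitions, and all initial images. Corollary 1 and Theorem 4 give
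$$1.76\,\varrho<\frac{2\varrho}{1+e^{-2}}\le\gamma^*(\varrho)\le16\,\varrho. \tag{5}$$

## V. Conclusion

TRIOT-PC is not globally convergent, even for noiseless data and identical subsets. The exponentially larger curvatures required for minorization are nevertheless unnecessary. A scale factor of order $\varrho$ is necessary in the worst case and is always sufficient under (1). For the circular geometry of Proposition 1, that factor is an absolute constant.

We have not determined the exact constant in (5). Our positive results also do not cover quadratic penalties or the iterate-dependent penalty curvature of [1].

## Appendix A: Global Convergence Proofs

A *window* is a set of $M$ consecutive times. For $t>M$, put $u_t=x_t-x_{t-M}$, and let $x_t^\sigma=(1-\sigma)x_{t-M}+\sigma x_t$ for $0\le\sigma\le1$. Define
$$E_t=\Phi_t(x_t)-\phi_t(x_t;x_{t-M})=\tfrac12\|u_t\|_{D_t}^2+\int_0^1(1-\sigma)\,u_t'\nabla^2\Phi_t(x_t^\sigma)u_t\,d\sigma. \tag{6}$$
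Minorization would give $E_t\ge0$. The first lemma adapts the augmented-objective argument of [1] to a weaker hypothesis.

*Lemma 1:* If the partial sums of $\sum_tE_t$ are bounded below, then the run has Property (C).

*Proof:* We have $F_{t+1}(x_t)=F_t(x_t)+E_t$. Since $x_{t+1}$ maximizes a quadratic with Hessian $-D$ over a convex set,
$$F_{t+1}(x_{t+1})\ge F_t(x_t)+E_t+\tfrac12\|x_{t+1}-x_t\|_D^2. \tag{7}$$
On $\{x\ge0\}$, each $\Phi_m$ is bounded above and has a bounded gradient. Since $D_m\succ0$, each $\phi_m$ is bounded above. Summing (7) gives $\sum_t\|x_{t+1}-x_t\|^2<\infty$.

If a subsequence of $x_t$ tends to $x$, then so do its $M$ predecessors. By (2), $x=[x+D^{-1}\nabla\Phi(x)]_+$, so $x$ is stationary.

By (7), $F_t(x_t)$ is bounded below. Also $F_t(x_t)-\Phi(x_t)\to0$, because the steps vanish and the gradients are bounded. Bounded superlevel sets therefore imply a bounded run. The limit points of a bounded sequence with vanishing steps form a connected set [11]. If stationary points are isolated, this set is a single point. ∎

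Let $\chi=1$ if all $r_i=0$, and $\chi=2.2$ otherwise. Put $s_i=\dot h_i+c_i$ and $k_i=-\ddot h_i$.

*Lemma 2:* On $\mathbb R$, we have $s_i\ge0$ and $k_i\ge-c_i$. Moreover, let $\bar l=\sum_n\theta_nl_n$ be a finite convex combination, and let $l\ge\bar l+S-B$ with $S,B\ge0$. Then
$$k_i(l)\le\chi e^{\chi B-S}\sum_n\theta_ns_i(l_n). \tag{8}$$

*Proof:* Drop the index $i$, and put $q=be^{-l}$. If $r=0$, then $s=k=q$, and (8) follows from Jensen's inequality.

Suppose that $r>0$, and put $f=q/(q+r)$. Then $\dot h=q-yf$ and $k=\dot h+yf^2$. We claim that
$$\dot h\ge-c,\qquad yf^2\le1.2\,\dot h+2.2\,c.$$
If $y\le r$, then $\dot h=rf/(1-f)-yf\ge yf^2$, and both inequalities hold. If $y>r$, put $g=1-r/y$. Then $c=yg^2$ and $\dot h=yf(f-g)/(1-f)$, and there are two cases.

- If $f\le g$, then $\dot h\ge-yfg\ge-c$, and $yf^2\le c\le1.2\,\dot h+2.2\,c$.
- If $f>g$, then $\dot h\ge yf(f-g)\ge0$, and $1.2\,\dot h+2.2\,c-yf^2\ge y(0.2f^2-1.2fg+2.2g^2)\ge0$.

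The claim gives $s\ge0$ and $-c\le k\le\chi s$.

Next, $ds/dq=k/q=1-yr/(q+r)^2$ is nondecreasing in $q$. This has two consequences. First,
$$k(l)\le e^{-S}[k(\bar l-B)]_+.$$
Second, $\tilde s(l)=\inf_{l'\le l}s(l')$ is a convex nondecreasing function of $q$, so it is convex in $l$. It satisfies $0\le\tilde s\le s$, with $\tilde s=s$ wherever $k>0$. Hence $-d\tilde s/dl=[k]_+\le\chi\tilde s$. By Gronwall's and Jensen's inequalities,
$$[k(\bar l-B)]_+\le\chi\tilde s(\bar l-B)\le\chi e^{\chi B}\tilde s(\bar l)\le\chi e^{\chi B}\sum_n\theta_ns(l_n).\qquad∎$$

Define nonnegative vectors $\kappa_t$ and $\eta_t$, and weights $\alpha_t$, by
$$\kappa_{tj}=\frac1{d_j}\sum_{i\in S_t}a_{ij}s_i([Ax_t]_i),\qquad \eta_{tj}=\frac{\beta(\delta w_j-\partial_jR(x_t))}{Md_j},\qquad \alpha_{tj}=\frac{d_{tj}}{d_j}.$$
For each pixel, with $j$ suppressed, (2) becomes
$$x_t=\sum_{k=1}^M\alpha_{t-k}x_{t-k}+\sum_{k=1}^M(\kappa_{t-k}+\eta_{t-k})-v+n_t. \tag{9}$$
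Here $n_t$ is the amount added by the projection. The value before projection is at least $-v$, so $0\le n_t\le v$. Put $n_t=0$ for $t\le M$. The weights $\alpha_t$ are $M$-periodic and sum to one over each window.

*Lemma 3:* Suppose that $z_t=\sum_{k=1}^M\alpha_{t-k}z_{t-k}$ throughout a window. Then the interval spanned by $z$ on that window lies inside the interval spanned on the preceding window, and it is at most half as long.

*Proof:* The inclusion follows because each value is a convex combination of the previous $M$. Relabel the old values $z_1,\dots,z_M$ and the new values $z'_1,\dots,z'_M$, so that
$$z'_k=\sum_{l<k}\alpha_lz'_l+\sum_{l\ge k}\alpha_lz_l.$$
If $z\ge0$, then $z'_k\ge\sum_{l\ge k}\alpha_lz_l$. Substituting this bound into the first sum gives
$$z'_k\ge\sum_l\alpha_l\Big(\sum_{m\le l}\alpha_m\Big)z_l.$$
These coefficients do not depend on $k$, and their sum is $(1+\sum_l\alpha_l^2)/2\ge1/2$. Apply the inequality to $z-\min z$ and to $\max z-z$, and add the results. ∎

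Let $\theta=0.95$ and $\theta_l=(1-\theta)\theta^{l-1}$. Extend any sequence $\{z_t\}_{t\ge1}$ to $t\le0$ by repeating its first $M$ values periodically. Define its delayed average
$$\bar z_t=\sum_{l\ge1}\theta_lz_{t-lM}.$$
Our test vector is the componentwise maximum
$$W_t=\max_{\text{windows }I\ni t}\ \sum_{t'\in I}\bar\kappa_{t'}.$$

*Lemma 4:* As $t\to\infty$, we have $x_t\ge\bar x_t+15W_t-41v-o(1)$.

*Proof:* Fix a pixel. For $t'>M$, let $G(t,t')$ be the response of (9) to a unit value of $\kappa_{t'}$. That is, $G(t,t')=0$ for $t\le t'$, and
$$G(t,t')=\mathbf 1\{t\le t'+M\}+\sum_{k=1}^M\alpha_{t-k}G(t-k,t'),\qquad t>t'.$$
On the first window after $t'$, this response starts at $1$ and is multiplied successively by factors $1+\alpha_t$. It therefore lies in $[1,e]$. By Lemma 3, its values on the $n$th and all later windows lie in a subinterval of $[1,e]$ of length at most $(e-1)2^{1-n}$.

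Let $K=G-\bar G$, with the average taken in $t$. For $(n-1)M<t-t'\le nM$,
$$\begin{aligned}
K(t,t')&=\theta^{n-1}G(t,t')+\sum_{l=1}^{n-1}\theta_l\big(G(t,t')-G(t-lM,t')\big)\\
&\ge\theta^{n-1}-(e-1)\sum_{l=1}^{n-1}\theta_l2^{1-n+l}\\
&\ge\theta^{n-1}\Big(1-(e-1)\frac{2(1-\theta)}{2\theta-1}\Big)\ge0.8\,\theta^{n-1}\ge15(1-\theta)\theta^{n-2}.
\end{aligned}$$
Now consider the sum of $\bar\kappa$ over a window containing $t$. It involves only $\kappa_{t'}$ with $t'<t$. Each occurs at most once, with a weight $\theta_l$ for which $l\ge n-1$. The terms with $t'\le M$ contribute $o(1)$. Hence
$$\sum_{t'>M}K(t,t')\kappa_{t'}\ge15W_t-o(1). \tag{10}$$

The sequence
$$X_t=-\frac{2v}{1+\sum_{m=1}^M\alpha_m^2}\sum_{t'=1}^{t-1}\alpha_{t'}$$
satisfies $X_t=\sum_k\alpha_{t-k}X_{t-k}-v$ for $t>M$. It decreases by at most $2v$ in $M$ steps. By linearity of (9),
$$x_t=z_t+X_t+n_t+\sum_{t'>M}G(t,t')(\kappa_{t'}+\eta_{t'}+\alpha_{t'}n_{t'}),$$
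where $z_t$ satisfies the recursion of Lemma 3 for $t>2M$.

Subtract delayed averages from both sides. Lemma 3 shows that $z_t$ converges, so $z_t-\bar z_t\to0$. Also $X_t-\bar X_t\ge-2v\sum_ll\theta_l=-40v$ and $n_t-\bar n_t\ge-v$. Since $K\ge0$, the result follows from (10). ∎

We use the Schur test in the following form, which also underlies De Pierro's separable surrogates [12]. Let $\Lambda_i\ge0$ and $W\ge0$, with $W_j>0$ whenever some $a_{ij}\Lambda_i>0$. By the Cauchy–Schwarz inequality,
$$\sum_i\Lambda_i[Az]_i^2\le\sum_j\frac{\sum_ia_{ij}\Lambda_i[AW]_i}{W_j}\,z_j^2, \tag{11}$$
with the convention $0/0=0$.

*Lemma 5:* Assume the hypothesis of Theorem 1, and put $\omega=0.381$. For all large $t$ and all $\sigma\in[0,1]$, there are positive vectors $\lambda_t^\sigma$, measurable in $\sigma$, such that
$$\pm\nabla^2\Phi_t(x_t^\sigma)\preceq D\operatorname{diag}\{\lambda_t^\sigma\}.$$
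They satisfy $\sum_{t\in I}\lambda_{tj}^\sigma\le\omega$ for every pixel $j$, every $\sigma$, and every sufficiently late window $I$.

*Proof:* Define $\bar x_t^\sigma$, $\bar\kappa_t^\sigma$, and $W_t^\sigma$ by the same interpolation as $x_t^\sigma$. By Lemma 4,
$$[Ax_t^\sigma]_i\ge[A\bar x_t^\sigma]_i+15[AW_t^\sigma]_i-B,$$
where $B=41\tau+o(1)$ uniformly in $i$ and $\sigma$.

The image $\bar x_t^\sigma$ is a convex combination of earlier images at which the subset $S_t$ was evaluated. For $i\in S_t$, let $\bar s_i$ be the same combination of the corresponding values of $s_i$. Then $\sum_{i\in S_t}a_{ij}\bar s_i=d_j\bar\kappa^\sigma_{tj}$. Lemma 2 gives
$$|k_i([Ax_t^\sigma]_i)|\le\chi e^{\chi B}\,\bar s_i\,e^{-15[AW_t^\sigma]_i}+c_i, \tag{12}$$
where $c_i$ can be omitted if all $r_i=0$. We bound three contributions to $\lambda^\sigma_{tj}$.

First, apply (11) to the first term of (12), with $W=W_t^\sigma$. Since $Se^{-15S}\le1/(15e)$, the contribution is at most
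$$\frac{\chi e^{\chi B-1}}{15}\cdot\frac{\bar\kappa^\sigma_{tj}}{W^\sigma_{tj}}.$$
For $t\in I$ we have $W_t^\sigma\ge\sum_{t'\in I}\bar\kappa^\sigma_{t'}$. The last ratio therefore sums to at most one over $I$.

Second, apply (11) to the terms $c_i$, with $W=v$. By (3), their contribution sums to at most $\tau$ over a window.

Third, (1) gives $0\preceq\nabla^2R\preceq\operatorname{diag}_j\{2w_j\}$. The penalty thus contributes at most $\tau$ per window.

Up to $o(1)$, the total in the two cases of Theorem 1 is at most
$$\frac{e^{41/16-1}}{15}+\frac1{16}<0.3806\qquad\text{or}\qquad\frac{2.2\,e^{2.2\cdot41/50-1}}{15}+\frac2{50}<0.368.$$
The remaining slack absorbs the $o(1)$ term and a small added constant that makes $\lambda_t^\sigma$ positive. ∎

*Proof of Theorem 1:* Put
$$\lambda_t=\int_0^1\lambda_t^\sigma\,d\sigma,\qquad\mu_t=\int_0^12(1-\sigma)\lambda_t^\sigma\,d\sigma.$$
Both have window sums at most $\omega$. Let $g_t=D^{-1}(\nabla\Phi_t(x_t)-\nabla\Phi_t(x_{t-M}))$.

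Let $H$ be the mean of $\nabla^2\Phi_t(x_t^\sigma)$ over $\sigma$, and let $Q=D\operatorname{diag}\{\lambda_t\}$. Then $Dg_t=Hu_t$, and Lemma 5 gives $\|Q^{-1/2}HQ^{-1/2}\|\le1$. Therefore
$$\sum_jd_j\,g_{tj}^2/\lambda_{tj}\le\sum_jd_j\lambda_{tj}u_{tj}^2. \tag{13}$$
Subtracting (2) at times $t$ and $t-M$ gives
$$|u_{tj}|\le\sum_{k=1}^M\alpha_{t-k,j}|u_{t-k,j}|+\sum_{k=1}^M|g_{t-k,j}|. \tag{14}$$
By the Cauchy–Schwarz inequality, the squares of these two sums are at most
$$\sum_k\alpha_{t-k,j}u_{t-k,j}^2\qquad\text{and}\qquad\omega\sum_kg_{t-k,j}^2/\lambda_{t-k,j}.$$

Fix a large $t_0$. For weights $\xi$, write $\|u\|_\xi^2=\sum_{t_0<t\le T}\sum_jd_j\xi_{tj}u_{tj}^2$. Take $\xi=\lambda$ or $\xi=\mu$, and apply Minkowski's inequality to (14). When the sums over $t$ and $k$ are exchanged, each earlier term is multiplied by at most one window sum of $\xi$. Using (13), we obtain
$$\|u\|_\xi\le\sqrt\omega\,\|u\|_\alpha+\omega\|u\|_\lambda+C.$$
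The constant $C$ accounts for terms with $t-k\le t_0$ and does not depend on $T$. Taking first $\xi=\lambda$ and then $\xi=\mu$ yields
$$\|u\|_\mu\le\frac{\sqrt\omega\,\|u\|_\alpha+C}{1-\omega}.$$
By (6),
$$2\sum_{t_0<t\le T}E_t\ge\|u\|_\alpha^2-\|u\|_\mu^2.$$
Since $\omega=0.381<0.619^2=(1-\omega)^2$, the right side is bounded below uniformly in $T$. Lemma 1 completes the proof. ∎

*Proof of Theorem 2:* Put $\omega=\nu e^{\tau-1}<2$, and define
$$\mathcal K=\{x\in\mathbb R^p:\ -\nabla^2\Phi_l(x)\preceq\omega D/M\ \text{ for all }l\}.$$
Each function $b_ie^{-[Ax]_i}$ is convex and nonincreasing in $x$. Hence $\mathcal K$ is convex and is preserved when pixel values increase.

Here $\kappa_t=D^{-1}P_t(x_t)$. Let $W=M\kappa_t$ and $z_t=x_t+W-v$. Then
$$b_ie^{-[Az_t]_i}[AW]_i\le e^{\tau-1}b_ie^{-[Ax_t]_i}.$$
For large $t$, (11) and the balance hypothesis give
$$-\nabla^2\Phi_l(z_t)\preceq e^{\tau-1}\operatorname{diag}_j\Big\{\frac{d_jP_{lj}(x_t)}{MP_{tj}(x_t)}\Big\}\preceq\frac{\omega D}{M}.$$
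Thus $z_t\in\mathcal K$. By (9), $x_t\ge M^{-1}\sum_kz_{t-k}$, so $x_t\in\mathcal K$ for all large $t$.

For large $t$, the matrix $H_t=-MD^{-1}\int_0^1\nabla^2\Phi_t(x_t^\sigma)\,d\sigma$ is therefore self-adjoint in the $D$ inner product, with spectrum in $[0,\omega]$. Put $q_t=u_t'DH_tu_t$. Then
$$\|u_t\|_D^2\le\frac1M\sum_{k=1}^M\|(I-H_{t-k})u_{t-k}\|_D^2,\qquad \|(I-H_t)u_t\|_D^2\le\|u_t\|_D^2-(2-\omega)q_t,$$
where the first inequality follows from (2). Summing over $t$ shows that $\sum_tq_t<\infty$. By (6) and concavity, $E_t\ge-q_t/M$, so Lemma 1 applies. ∎

## Appendix B: Construction of Nonconvergent Runs

### A. Proof of Theorem 3

Write an image as $x=(x^{(1)},x^{(2)})$. Let $\epsilon=1/(24M^4)$ and $(Q_1,Q_2)=(1,\sqrt2)$. For a large number $n$, put $x^*=n^{-1/2}(1,1)$. Each subset consists of the following five rays, where $e_j$ is the $j$th unit vector.

| Row of $A$ | Measurement $y_i$ |
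|---|---|
| $e_j'/n$, for $j=1,2$ | $(1-2\epsilon)n^2$ |
| $(1,1)/n$ | $\epsilon n^2$ |
| $ne_j'$, for $j=1,2$ | $(Q_j/n)e^{-\sqrt n}$ |

Set $b_i=y_ie^{[Ax^*]_i}$. The data are noiseless and $A$ has full column rank, so $\Phi$ is strictly concave with maximizer $x^*$. The curvatures are $d_{mj}=1+nQ_je^{-\sqrt n}$.

Put $T_n(x)=x+D_m^{-1}\nabla\Phi_m(x)$. The OS-SPS update is $x_t=[T_n(x_{t-1})]_+$, and the TRIOT update is $x_t=[M^{-1}\sum_kT_n(x_{t-k})]_+$.

On the set $Z=(\{0\}\cup[\epsilon^2/4,2])^2$, the map $T_n$ converges uniformly as $n\to\infty$ to
$$T(x)=\epsilon(x^{(1)}-x^{(2)})(1,-1)+\big(Q_1\mathbf 1\{x^{(1)}=0\},\ Q_2\mathbf 1\{x^{(2)}=0\}\big).$$
Fix $n$ so that the error in each component is at most $\epsilon^2/12$ on $Z$, and so that $n^{-1/2}<\epsilon^2/4$. Then $x^*\notin Z$.

Say that $x$ has *level* $(k_1,k_2)\in\{0,\dots,M\}^2$ if $|x^{(j)}-Q_jk_j/M|\le3\epsilon$ for both $j$. A level is unique if it exists. We prove three statements by induction.

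- (a) Every subiterate lies in $Z$ and has a level.
- (b) A subiterate of level $(0,0)$ has a zero pixel.
- (c) The successor of a subiterate with a zero pixel has a nonzero level.

*OS-SPS phase.* The zero image is followed by an image within $\epsilon^2/12$ of $(1,\sqrt2)$ in each component. That image is followed by $(0,u)$ with $u\in[\epsilon/3,2\epsilon]$.

Suppose now that pixel $j$ is zero and the other pixel lies in $[\epsilon/3,2\epsilon]$. After one update, pixel $j$ is within $3\epsilon^2$ of $Q_j$, and the other lies in $[\epsilon^2/4,3\epsilon^2]$. Their difference lies in $[0.9,1.5]$. After a second update, pixel $j$ lies in $[\epsilon/3,2\epsilon]$ and the other is zero.

Thus (a)–(c) hold throughout this phase. For $M=1$ the two algorithms coincide, so the induction is complete in that case.

*TRIOT phase, $M\ge2$.* Consider the preceding $M$ subiterates. Let $k_j$ be the number of them in which pixel $j$ is zero, and let $N_j$ be the sum of their $j$th levels. Let $\zeta$ be their mean value of $x^{(1)}-x^{(2)}$.

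By (b) and (c), $(N_1,N_2)\ne(0,0)$. Since $N_1^2-2N_2^2$ is then a nonzero integer and $N_j\le M^2$,
$$|N_1-\sqrt2N_2|\ge\frac1{N_1+\sqrt2N_2}\ge\frac1{3M^2}.$$
The mean $\zeta$ is within $6\epsilon$ of $(N_1-\sqrt2N_2)/M^2$. Hence $2\epsilon\le|\zeta|\le2$.

Before projection, the next image is
$$(Q_1k_1,Q_2k_2)/M+\epsilon\zeta(1,-1),$$
up to an error of $\epsilon^2/12$ in each component. Its two deviations from $(Q_1k_1,Q_2k_2)/M$ therefore have opposite signs and magnitudes in $[\epsilon^2,3\epsilon]$. After projection, it lies in $Z$ and has level $(k_1,k_2)$. This proves (a) and (c). If $k_1=k_2=0$, one pixel is projected to zero, which proves (b).

Since $Z$ is closed, $x^*$ is not a limit point. In the TRIOT phase, a subiterate of nonzero level has a zero pixel among its $M$ predecessors. Together with (b), this shows that some pixel is zero infinitely often. Each time, its next value is at least $1/M-3\epsilon$. The run therefore does not converge. ∎

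### B. Proof of Theorem 4

Let $\eta>0$ be small, and put $\eta_1=1$ and $\eta_m=\eta$ for $m>1$. Subset $m$ has two rays through the single pixel:

- one of length $1$, with measurement $0$ and blank scan count $\eta_me^L$;
- one of length $1/\varrho$, with measurement $\varrho/M$ and blank scan count $\eta e^{L/\varrho}$.

The index is $\varrho$, and both forms of (4) give $d_m=\gamma/(M\varrho)$. Thus $\tau=\varrho/\gamma>\tau_M$. While the projection is inactive, $\xi_t=x_t-L$ obeys
$$\xi_t=\frac1M\sum_{k=1}^M\xi_{t-k}+\tau\Big(\sum_{k=1}^Mf_{t-k}(\xi_{t-k})-1\Big), \tag{15}$$
where $f_m(\xi)=\eta_me^{-\xi}+(\eta/\varrho)e^{-\xi/\varrho}$. This recursion does not depend on $L$. For $M=1$ and $\eta=0$, it is the Ricker map in logarithmic coordinates, whose period doubling at $\tau=2$ is classical [13].

We seek a solution $\xi_t=\mu+\zeta_t$ with $\zeta_{t+M}=-\zeta_t$. Put $g=1+2/M$. The difference between the two sides of (15) is constant in $t$ if
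$$\zeta_{m+1}=g\zeta_m+\tau\big[f_m(\mu+\zeta_m)-f_m(\mu-\zeta_m)\big],\qquad m=1,\dots,M. \tag{16}$$
Adding the equations at times $t$ and $t+M$ shows that this constant is zero if
$$\sum_{m=1}^M\big[f_m(\mu+\zeta_m)+f_m(\mu-\zeta_m)\big]=2. \tag{17}$$

Use (16) to express $\zeta_2,\dots,\zeta_{M+1}$ in terms of $(\zeta_1,\mu)$. It remains to solve (17) and $\zeta_{M+1}=-\zeta_1$.

At $\eta=0$, (17) gives $e^\mu=\cosh\zeta_1$. The other equation becomes $g^{M-1}(g\zeta_1-2\tau\tanh\zeta_1)=-\zeta_1$, that is,
$$\tau\tanh\zeta_1=\tau_M\zeta_1.$$
Since $\tau>\tau_M$, this has a positive root, and the root is simple by the strict concavity of $\tanh$ on $(0,\infty)$. The derivative of (17) with respect to $\mu$ is nonzero, so the Jacobian of the two equations is nonsingular.

By the implicit function theorem, a solution with $\zeta_1\ne0$ persists for small $\eta>0$. Choose $L>\max_t|\xi_t|$. The projection is then inactive, and $x_t=L+\xi_t$ is a nonconstant $2M$-periodic run.

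For the noiseless statement, give subset $m$ a single ray of length $1$, with $y_m=\eta_m/\sum_l\eta_l$ and $b_m=y_me^L$. The subset-independent form gives (15) with $\tau=1/\gamma$ and $f_m(\xi)=y_me^{-\xi}$. At $\eta=0$ this is the same system, so the same argument applies. ∎
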